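\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\bf Normalizing Quantized Random Fourier Features:\\ A Sharp Criterion for All Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Random Fourier features (RFF) turn kernel evaluations into inner products, and quantization lets each feature be stored in a few bits. The quantized feature vectors can be used as they are, or first normalized to unit length. For Lloyd-Max (LM) quantizers, Li and Li (2021) stated that normalization does not increase the debiased variance of the kernel estimate, provided that the Gaussian kernel parameter satisfies $\gamma\le\pi/\sqrt2$, the data correlation is nonnegative, and the number of features $m$ tends to infinity.\\

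\noindent We remove these restrictions. Normalization strictly reduces the asymptotic debiased variance, for every $\gamma$ and every pair of points, whenever the quantizer is odd and monotone, has nonconstant magnitude, and its largest level is at most $3$ times its root mean square. The constant $3$ is best possible. The result covers all multi-bit LM quantizers and all Gaussian mixture kernels. For LM-RFF and the Gaussian kernel we also settle the case of large finite $m$: normalization helps exactly when the kernel value $K$ satisfies $mK^2>\frac13(1-2D)^{-2}+\mathcal O(1/m)$, where $D$ is the distortion. Finally, we prove that the LM-RFF quantizer is unique, and that it is asymptotically minimax for kernel estimation among all scalar quantizers of RFF with the same number of bits.
\end{abstract}

\section{Introduction}

Large-scale kernel methods often replace each data point by a vector of random features, and the cost of storing these vectors makes it attractive to quantize them. One must then choose a quantizer, and a way to estimate the kernel from the quantized vectors. This paper gives sharp results on both choices. Its main subject is normalization, that is, the use of the cosine of two quantized vectors in place of their inner product.

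\subsection{Gaussian Kernel and Random Fourier Features (RFF)}

For $u,v\in\mathbb R^d$ and $\gamma>0$, the Gaussian kernel is $K=K(u,v)=e^{-\gamma^2\|u-v\|^2/2}$. For unit vectors with correlation $\rho=u^Tv$ it equals $e^{-\gamma^2(1-\rho)}$. Take independent $w\sim N(0,I_d)$ and $\tau\sim uniform(0,2\pi)$. The features of \citet{RR07},
\[
z_u=\cos(\gamma w^Tu+\tau),\qquad z_v=\cos(\gamma w^Tv+\tau),
\]
satisfy $2\E[z_uz_v]=K$. If $\gamma\ge0$ is also drawn at random, independently for each feature, they estimate the \emph{Gaussian mixture kernel} $K=\E_\gamma e^{-\gamma^2\|u-v\|^2/2}$. Every continuous radial kernel with $K(u,u)=1$ that is positive definite in all dimensions has this form \citep{Sch38}. Examples are the Laplace, Mat\'ern and rational quadratic kernels.

For the Gaussian kernel and $m$ unquantized features, \citet{Li17} showed that normalization lowers the asymptotic variance by $K^2(3-K^4)/(4m)$.

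\subsection{Quantized RFF}

\citet{ZMDR19} compress RFF by stochastic rounding, and \citet{ZKCS24} by noise shaping. \citet{BRM17} and \citet{SJ20} study general periodic features and compute the kernels that they estimate.

The closest work is \citet{LL21}, whose statements we cite by their arXiv numbers. They construct two LM quantizers for RFF and compare estimators by their debiased variance, a criterion also used for linear projections in \citet{LL19}. Their Theorem~4.5 states that normalization does not increase this variance when $\gamma\le\pi/\sqrt2$, $\rho\in[0,1]$ and $m\to\infty$. It does not quantify the gain, and its printed proof has a sign error (Remark~\ref{rem:sign}). Later papers treat features built from quantized projections \citep{LL21b} and one-bit features \citep{LL22}. We know of no later extension of that theorem.

\subsection{Summary of Contributions}

Our main result, Theorem~\ref{thm:main}, bounds the gain from normalization from below for every odd monotone quantizer, every Gaussian mixture kernel and every pair of points. The bound is governed by the \emph{crest factor} $h$, the ratio of the largest level to the root mean square, and it is positive for $h\le3$. LM quantizers have $h\le\pi/2$. Theorem~\ref{thm:sharp} shows that the bound is optimal for each $h$, so normalization can be harmful as soon as $h>3$. The proof rests on total positivity of the joint law of two RFFs.

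Our error terms are uniform in $K$. This lets us locate, for LM-RFF with finitely many features, the kernel value below which normalization stops helping (Theorem~\ref{thm:threshold}). We also justify the choice of LM-RFF itself. It is the only fixed point of Lloyd's algorithm (Proposition~\ref{prop:unique}), and no scalar quantizer with the same number of bits has asymptotically smaller worst-case error, however its output is decoded (Theorem~\ref{thm:minimax}).

\section{The Probability Distributions of RFF}

In this section the kernel is Gaussian. Put $\sigma=\gamma\|u-v\|$, so that $K=e^{-\sigma^2/2}$.

\subsection{Marginal Distribution and Moments}

Modulo $2\pi$, the phase $\gamma w^Tu+\tau$ is uniform and independent of $w$. Thus $(z_u,z_v)$ is an exchangeable pair with the law of $(\cos\tau,\cos(\tau+\sigma\xi))$, where $\xi\sim N(0,1)$ is independent of $\tau$. As \citet{LL21} observed, each coordinate has the law of $z=\cos\tau$, with density $f_Z(z)=1/(\pi\sqrt{1-z^2})$, whatever the value of $\gamma$.

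For bounded measurable $g$ on $[-1,1]$, write $\hat g(0)=\E g(z)$ and $\hat g(k)=\sqrt2\,\E[g(\cos\tau)\cos k\tau]$ for $k\ge1$. Then $\sum_k\hat g(k)^2=\E g(z)^2$. Only odd $k$ occur when $g$ is odd, and only even $k$ when $g$ is even. We use the following known identity (\citealp{BRM17}; \citealp[Proposition~3]{SJ20}).

\begin{lemma}\label{lem:fourier}
For bounded measurable $g_1,g_2$, we have $\E[g_1(z_u)g_2(z_v)]=\sum_{k\ge0}\hat g_1(k)\hat g_2(k)K^{k^2}$.
\end{lemma}

\subsection{Joint Distribution}

Let $0<K<1$. With respect to the uniform probability on $[0,\pi]^2$, the angles $(\arccos z_u,\arccos z_v)$ have density
\begin{equation}\label{eq:M}
M_K(x,y)=1+2\sum_{k\ge1}K^{k^2}\cos kx\cos ky .
\end{equation}
This is the strictly positive transition density at time $\sigma^2$ of Brownian motion reflected in $[0,\pi]$.

We treat magnitudes and signs separately. Let $X=\arccos|z_u|$ and $Y=\arccos|z_v|$. With respect to the uniform probability on $[0,\pi/2]^2$, the pair $(X,Y)$ has density
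\[
N(x,y)=\tfrac12\big[M_K(x,y)+M_K(x,\pi-y)\big]=M_{K^4}(2x,2y),
\]
and the conditional mean of the sign is
\[
s(x,y):=\E[\sign(z_uz_v)\mid X=x,Y=y]=\frac{M_K(x,y)-M_K(x,\pi-y)}{M_K(x,y)+M_K(x,\pi-y)} .
\]
A positive function $L$ is \emph{totally positive of order two} (TP$_2$) if $L(x,y)L(x',y')\ge L(x,y')L(x',y)$ whenever $x\le x'$ and $y\le y'$.

\begin{proposition}\label{prop:tp}
For all $0<K<1$, the densities $M_K$ and $N$ are TP$_2$. The function $s$ takes values in $[0,1]$ and is nonincreasing in each argument.
\end{proposition}

The first assertion is an instance of the classical result of \citet{KM59}. Positivity of $s$ was obtained in \citet[Proposition~2.5]{LL21} under the assumption $\sigma\le\pi$, which is the origin of their restriction on $\gamma$.

\section{Quantization Schemes for RFF}

\subsection{Admissible Quantizers}

\begin{definition}
A function $Q:[-1,1]\to\mathbb R$ is \emph{admissible} if it is odd and nondecreasing and $\E Q(z)^2>0$. With $q=Q/\sqrt{\E Q(z)^2}$, its \emph{crest factor} is $\sup|q|$. We also put
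\[
\kappa=\Var[q(z)^2],\qquad \eta=\hat q(1)^2=2\big(\E[zq(z)]\big)^2 .
\]
\end{definition}

The number of levels may be infinite, so the unquantized case $Q(z)=z$ is included. If $\kappa=0$, then $Q$ is almost everywhere a multiple of the sign function, and normalization only rescales the estimate.

\subsection{Lloyd-Max (LM) Quantization}

The $b$-bit LM-RFF quantizer minimizes $\E(z-Q(z))^2$ over all maps with at most $2^b$ values. Let $D_b$ be the minimum and put $\eta_b=1-2D_b$. The LM$^2$-RFF quantizer of \citet{LL21} is the admissible $Q$ for which $Q(z)^2$ is the optimal $2^{b-1}$-level quantizer of $z^2$. Values at cell borders play no role.

Lloyd's algorithm \citep{Llo82} alternately moves each level to the centroid of its cell and each border to the midpoint of the adjacent levels. The usual guarantee that it finds the optimum assumes a log-concave density \citep{Tru82,Kie83}, whereas $f_Z$ is log-convex. We therefore give a direct argument.

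\begin{proposition}\label{prop:unique}
For each $b\ge1$, Lloyd's algorithm for $f_Z$ has exactly one fixed point, and converges to it from any strictly ordered initial borders. In particular, the LM-RFF quantizer is unique and admissible.
\end{proposition}

\begin{lemma}\label{lem:LM}
LM-RFF has crest factor at most $\pi/2$, $\eta=\eta_b\ge8/\pi^2$ and $\kappa\le\eta_b^2$. If $b\ge2$, it has $\kappa\ge1/20$. LM$^2$-RFF has crest factor at most $\sqrt2$ and, if $b\ge2$, $\kappa\ge4/\pi^2$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:LM}.

\subsection{Quantized Kernel Estimators}

Given $m$ independent feature pairs, the simple and the normalized estimators are
\[
\hat K_Q=\frac2m\sum_{i=1}^mQ(z_{u,i})Q(z_{v,i}),\qquad
\hat K_{n,Q}=\frac{\sum_iQ(z_{u,i})Q(z_{v,i})}{\sqrt{\sum_iQ(z_{u,i})^2}\sqrt{\sum_iQ(z_{v,i})^2}},
\]
with $0/0=0$. Their means differ. Following \citet{LL21}, we compare them by the \emph{debiased variance} $\Var^{db}[\hat K]=K^2\Var[\hat K]/(\E\hat K)^2$. The gain from normalization is
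\[
\Delta_m=m\big(\Var^{db}[\hat K_Q]-\Var^{db}[\hat K_{n,Q}]\big).
\]

\section{Theoretical Analysis}

Fix an admissible $Q$. Let $S=q(z_u)$ and $T=q(z_v)$, and define
\begin{equation}\label{eq:defs}
r=\E[ST],\qquad a=\E[ST(S^2-1)],\qquad \chi=\Cov(S^2,T^2),\qquad
\Gamma=\frac{2a}{r}-\frac{\kappa+\chi}{2}.
\end{equation}
Proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{Mean of the Estimators}

We first record direct consequences of Lemma~\ref{lem:fourier}. For the Gaussian kernel, $r=\sum_{k\text{ odd}}\hat q(k)^2K^{k^2}$, and $\chi$ is a series of the same kind over even $k\ge2$. Hence $r$ and $\chi$ are nondecreasing in $K$, and
\begin{equation}\label{eq:rbounds}
\eta K\le r\le\eta K+(1-\eta)K^9\le K,\qquad 0\le\chi\le\kappa K^4 .
\end{equation}
For LM-RFF we have $\E\hat K_Q=\eta_br$, so \eqref{eq:rbounds} quantifies the approximation $\E\hat K_Q\approx\eta_b^2K$ of \citet[Observation~4.1]{LL21}.

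By averaging over $\gamma$, the bounds $\eta K\le r\le K$ and $0\le\chi\le\kappa$ hold for mixture kernels too. If the crest factor is at most $h$, Chebyshev's association inequality gives $\E[zq(z)]\ge\E|z|\,\E|q(z)|\ge2/(\pi h)$. Thus
\begin{equation}\label{eq:eta}
r\ge\eta K\ge 8K/(\pi h)^2>0 .
\end{equation}

\subsection{Variance Comparisons}

\noindent\textbf{Benefit of normalization.} The following is our main result. Write $x\vee y=\max(x,y)$.

\begin{theorem}\label{thm:main}
Let $Q$ be admissible with crest factor at most $h$. There is a constant $C_h$, depending only on $h$, such that for every Gaussian or Gaussian mixture kernel, all $u,v\in\mathbb R^d$ and all $m\ge C_h$,
\begin{equation}\label{eq:limit}
|\Delta_m-K^2\Gamma|\le C_h/m .
\end{equation}
Moreover,
\begin{equation}\label{eq:main}
\Gamma\ \ge\ \Gamma_Q:=\frac12\,\E\Big[(S^2-1)^2\,\frac{3-(|S|\vee1)}{1+(|S|\vee1)}\Big]\ \ge\ \frac{3-h}{2(1+h)}\,\kappa .
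\end{equation}
The number $\Gamma_Q$ depends only on $Q$. It is strictly positive if $h\le3$ and $\kappa>0$.
\end{theorem}

For $Q(z)=z$ and the Gaussian kernel, \eqref{eq:defs} gives $\Gamma=(3-K^4)/4$, in agreement with \citet{Li17}. Inserting Lemma~\ref{lem:LM} into the theorem gives the following.

\begin{corollary}\label{cor:LM}
Let $b\ge2$. For every Gaussian or Gaussian mixture kernel and all $u,v$, we have $\Gamma\ge0.277\kappa$ for LM-RFF and $\Gamma\ge0.328\kappa$ for LM$^2$-RFF. There is an absolute constant $C_0$ such that, for both quantizers,
\[
\Var^{db}[\hat K_{n,Q}]\le\Var^{db}[\hat K_Q]-\frac{K^2}{100\,m}\qquad\text{whenever } mK^2\ge C_0 .
\]
\end{corollary}

\noindent\textbf{Sharpness.} The last constant in \eqref{eq:main} cannot be improved for any $h$.

\begin{theorem}\label{thm:sharp}
Fix $h>1$, $d\ge2$ and a Gaussian kernel with any $\gamma>0$. The infimum of $\Gamma/\kappa$, over unit vectors $u,v$ and admissible $2$-bit quantizers with $\kappa>0$ and crest factor at most $h$, equals $\frac{3-h}{2(1+h)}$. It is approached with $\rho\to1$. In particular, for every $h>3$ there are such a quantizer and a correlation $\rho\in(0,1)$ for which $\Delta_m<0$ for all large $m$.
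\end{theorem}

\begin{remark}\label{rem:sign}
With $\zeta_{i,j}=\E[Q(z_u)^iQ(z_v)^j]$, the number $\Gamma$ is a positive multiple of
\[
4\zeta_{2,0}\zeta_{3,1}-\zeta_{1,1}(\zeta_{4,0}+\zeta_{2,2})-2\zeta_{1,1}\zeta_{2,0}^2 .
\]
The arXiv proof of \citet[Theorem~4.5]{LL21} has a plus sign before the second term, and then uses only that $Q$ is odd and monotone. By Theorem~\ref{thm:sharp}, these two properties do not suffice, even when $\gamma\le\pi/\sqrt2$ and $\rho\ge0$. Corollary~\ref{cor:LM} shows that the statement about LM quantizers is nevertheless true.
\end{remark}

\noindent\textbf{Finitely many features.} A condition on $mK^2$ is necessary in Corollary~\ref{cor:LM}. For LM-RFF we can identify the critical value.

\begin{theorem}\label{thm:threshold}
There is an absolute constant $C$ such that, for the Gaussian kernel, LM-RFF with any $b\ge2$, and $m\ge C$,
\[
\Delta_m>0\ \text{ if }\ mK^2\ge\frac1{3\eta_b^2}+\frac Cm,\qquad
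\Delta_m<0\ \text{ if }\ mK^2\le\frac1{3\eta_b^2}-\frac Cm .
\]
The same holds for unquantized RFF, with $1$ in place of $\eta_b$.
\end{theorem}

For small $K$, the debiased standard deviation of either estimator is about $1/(\eta_b\sqrt m)$. Normalization therefore fails to help only when the kernel value is below about $1/\sqrt3$ standard deviations.

\subsection{Optimality of LM-RFF}

A \emph{$b$-bit scalar scheme} encodes each of the $2m$ numbers $z_{u,i},z_{v,i}$ by one of at most $2^b$ symbols. The $2m$ encoders may differ, need not be monotone, and may use independent randomness, so stochastic rounding is included. The estimate $\tilde K$ is any function of the $2m$ symbols. It has no access to $w_i$ or $\tau_i$. Noise shaping encodes several features jointly and lies outside this class.

\begin{theorem}\label{thm:minimax}
For the Gaussian kernel and all $b,m\ge1$,
\[
\frac{1-Cm^{-1/3}}{m(1-2D_b)^2}\ \le\ \inf_{b\text{-bit scalar schemes}}\ \sup_{u,v\in\mathbb R^d}\E(\tilde K-K)^2\ \le\ \frac1{m(1-2D_b)^2},
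\]
where $C$ is an absolute constant. The upper bound is achieved by LM-RFF with $\tilde K=r^{-1}(\Pi(\hat K_Q/\eta_b))$, where $r$ is viewed as a function of $K$ and $\Pi$ is the projection onto $[0,1]$.
\end{theorem}

The constant $(1-2D_b)^{-2}$ equals $\pi^4/64\approx1.52$ for $b=1$ and is below $1.10$ for $b\ge2$.

\section{Conclusion}

Normalization reduces the asymptotic debiased variance of multi-bit quantized RFF at every bandwidth and correlation when the crest factor is at most $3$, and no larger constant will do. LM quantizers lie well inside this range. For LM-RFF and the Gaussian kernel, the benefit persists at finite $m$ down to kernel values below the noise level. The LM-RFF quantizer, although designed to minimize distortion, also asymptotically minimizes the worst-case error of kernel estimation among scalar schemes.

\appendix

\section{Lloyd-Max (LM) Quantization: Uniqueness and Properties}\label{app:LM}

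\begin{proof}[Proof of Proposition~\ref{prop:unique}]
An optimal codebook exists by compactness. Since $z$ has a density, an optimal quantizer uses all $2^b$ levels and satisfies the centroid and midpoint conditions. Its borders thus form a fixed point of one round of Lloyd's algorithm.

Describe the interior borders $t_1<\dots<t_{2^b-1}$ by $y_i=\operatorname{artanh}t_i$. In these coordinates one round is a $C^1$ map $\Lambda$ of the open convex set $\{y_1<\dots<y_{2^b-1}\}$ into itself. We claim that its Jacobian has nonnegative entries and row sums strictly below $1$.

Let $\varphi(t)=1-t^2$, so that $dt_i/dy_i=\varphi(t_i)$. A cell $I=[t,t']$ with mass $p$ and centroid $\mu$ has
\[
\partial_t\mu=f_Z(t)(\mu-t)/p\ge0,\qquad \partial_{t'}\mu=f_Z(t')(t'-\mu)/p\ge0 .
\]
Since $(\varphi f_Z)'(z)=-zf_Z(z)$,
\begin{align*}
\varphi(t)\partial_t\mu+\varphi(t')\partial_{t'}\mu
&=\frac1p\Big[\varphi(z)f_Z(z)(z-\mu)\Big]_t^{t'}
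=\E[1-z^2-z(z-\mu)\mid z\in I]\\
&=\varphi(\mu)-2\Var[z\mid z\in I]<\varphi(\mu).
\end{align*}
For an outer cell, the term of the fixed endpoint $\pm1$ is omitted. The identity remains valid because $\varphi f_Z$ vanishes there. Hence the partial derivatives of $\operatorname{artanh}\mu$ in the $y_i$ are nonnegative and sum to less than $1$. In the same coordinates, the midpoint step has nonnegative derivatives with row sums
\[
\frac{\varphi(\mu_i)+\varphi(\mu_{i+1})}{2\varphi((\mu_i+\mu_{i+1})/2)}\le1,
\]
by concavity of $\varphi$. The chain rule proves the claim.

Let $y^*$ be a fixed point. On some ball $\|y-y^*\|_\infty\le\varepsilon$ the row sums are at most $1-\delta$, with $\delta>0$. Integrating along the segment from $y^*$ to an arbitrary $y$ gives
\[
\|\Lambda(y)-y^*\|_\infty\le\|y-y^*\|_\infty-\delta\min\{\varepsilon,\|y-y^*\|_\infty\}.
\]
So every orbit converges to $y^*$, and $y^*$ is the only fixed point. Its reflection about $0$ is also a fixed point, so the quantizer is odd.
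\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:LM}]
Write $Q=Q(z)$. For LM-RFF, $Q=\E[z\mid Q]$. Hence $\E[zQ]=\E Q^2=\frac12-D_b$, and $\eta=\eta_b$. The one-bit quantizer has levels $\pm2/\pi$, so $\E Q^2\ge4/\pi^2$ for every $b$. As $|Q|\le1$, the crest factor is at most $\pi/2$. For $b=1$ we have $\kappa=0$.

Let $b\ge2$. The borders $0,\pm\frac12$ with centroid levels show that
\[
D_b\le\frac12-\frac4{\pi^2}\Big(\frac{51}8-3\sqrt3\Big)<0.0223,\qquad\text{so }\ \eta_b>0.955 .
\]
We have $z^4-Q^4-4Q^3(z-Q)=(z-Q)^2(z^2+2zQ+3Q^2)$, and the last factor lies in $[0,6]$. Taking expectations gives $\frac38-6D_b\le\E Q^4\le\frac38$. Consequently,
\[
\kappa\le\frac3{2\eta_b^2}-1<0.65<\eta_b^2,\qquad
\kappa\ge4\Var[Q^2]\ge4\Big(\frac18-5D_b-D_b^2\Big)>\frac1{20}.
\]

For LM$^2$-RFF, $Q^2=\E[z^2\mid Q^2]$, so $\E Q^2=\frac12$ and the crest factor is at most $\sqrt2$. Splitting $z^2=(1+\cos2\tau)/2$ at $\frac12$ gives the centroids $\frac12\pm\frac1\pi$. For $b\ge2$, optimality therefore gives $\Var[Q^2]\ge1/\pi^2$, that is, $\kappa\ge4/\pi^2$.
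\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proposition~\ref{prop:tp}}

\begin{proof}
We recall the switching argument of \citet{KM59}. Run independent reflected Brownian motions in $[0,\pi]$ from $x<x'$, and let $W,W'$ be their positions at time $\sigma^2$. Let the interval $I$ lie strictly to the left of the interval $I'$. On the event $\{W\in I',W'\in I\}$ the paths have met. Exchanging them after their first meeting preserves their joint law, by the strong Markov property. So $P(W\in I',W'\in I)\le P(W\in I,W'\in I')$. Shrinking the intervals shows that $M_K$ is TP$_2$, and hence so is $N(x,y)=M_{K^4}(2x,2y)$.

On $[0,\pi/2]^2$ let $R(x,y)=M_K(x,\pi-y)/M_K(x,y)$. Since $y\le\pi-y$, the TP$_2$ property makes $R$ nondecreasing in $x$. By \eqref{eq:M}, $R$ is symmetric and $R(\pi/2,y)=1$. Thus $0<R\le1$ and $R$ is nondecreasing in both arguments. Finally, $s=(1-R)/(1+R)$.
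\end{proof}

\subsection{Theorem~\ref{thm:main}: the lower bound \eqref{eq:main}}

\begin{proof}
Put $F=|S|$, $G=|T|$ and
\[
\lambda=4\,\E\Big[\frac{(F^2-1)^2}{1+(F\vee1)}\Big].
\]
Then $\Gamma_Q=(\lambda-\kappa)/2$, so the first inequality in \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:key}
4a\ge r(\lambda+\chi).
\end{equation}
The second inequality holds because $(3-t)/(1+t)$ decreases in $t$. If $h\le3$, the integrand of $\Gamma_Q$ is nonnegative, and it is positive on $\{F<1\}$. That event has positive probability when $\kappa>0$, since $\E F^2=1$. It remains to prove \eqref{eq:key}.

In Steps 1--3 the kernel is Gaussian and $0<K<1$. The function $f(x)=q(\cos x)$ is nonnegative and nonincreasing on $[0,\pi/2]$, and $F=f(X)$, $G=f(Y)$. Integrals are taken with respect to the uniform probability on $[0,\pi/2]$. We use a standard consequence of TP$_2$. For a fixed nonzero finite measure $\nu$, the probability measures proportional to $N(x,y)\nu(dy)$ have monotone likelihood ratio, so they increase stochastically with $x$. In particular,
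\[
g(x):=\E[G\mid X=x]=\int N(x,y)f(y)\,dy
\]
is positive and nonincreasing.

\medskip\noindent\textbf{Step 1: removing the signs.}
Let $r_0=\E[FG]\in(0,1]$ and $a_0=\E[FG(F^2-1)]$. Define
\[
\bar s(x)=\frac1{g(x)}\int s(x,y)N(x,y)f(y)\,dy .
\]
Here $s$ is nonincreasing in both arguments, and it is averaged against a law that increases stochastically with $x$. Hence $\bar s$ is nonincreasing. Let $\E'$ denote expectation under the density $fg/r_0$. Then
\[
r=r_0\,\E'[\bar s],\qquad a=r_0\,\E'[\bar s\,(f^2-1)],\qquad a_0=r_0\,\E'[f^2-1].
\]
Both $\bar s$ and $f^2-1$ are nonincreasing, so Chebyshev's association inequality gives
\begin{equation}\label{eq:step1}
a/r\ge a_0/r_0 .
\end{equation}

\medskip\noindent\textbf{Step 2: a bound on $\chi$ that is linear in $G$.}
Let $(F',G')=(f(X'),f(Y'))$ be an independent copy of $(F,G)$, and put $J=(F-F')(G-G')$. Then $\chi=\frac12\E[(F+F')(G+G')J]$. Since $(F,G)$ is exchangeable,
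\[
\tfrac12\E[(F+F')^2J]-\chi=\tfrac14\E[(F+F'-G-G')^2J].
\]
Swapping $Y$ and $Y'$ leaves the square unchanged and reverses the sign of $J$. The right side therefore equals
\begin{multline*}
\frac18\int\big(f(x)+f(x')-f(y)-f(y')\big)^2\big(f(x)-f(x')\big)\big(f(y)-f(y')\big)\\
\times\big[N(x,y)N(x',y')-N(x,y')N(x',y)\big]\,dx\,dx'\,dy\,dy' .
\end{multline*}
The integrand is nonnegative because $f$ is monotone and $N$ is TP$_2$. Now put
\[
\mu=\E F\le1,\qquad c=\E[(F^2-1)(F-1)]=\E F^3-\mu\ge0 .
\]
Using the symmetry between the two copies, and then integrating out $F'$, we obtain
\[
\chi\le\tfrac12\E[(F+F')^2J]=\E[G(F+F')^2(F-F')]=\E\big[G\big((F^2-1)(F+\mu)-c\big)\big].
\]
It follows that
\begin{equation}\label{eq:step2}
4a_0-\chi-\lambda r_0\ge\E[g(X)\Psi(F)],\qquad \Psi(t):=(t^2-1)(3t-\mu)+c-\lambda t .
\end{equation}

\medskip\noindent\textbf{Step 3: the right side of \eqref{eq:step2} is nonnegative.}
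The integrand of $\lambda$ equals the nonnegative integrand of $c$ multiplied by $4$ on $\{F\ge1\}$, and by $2(1+F)$ on $\{F<1\}$. Hence
\[
\lambda\ge2c,\qquad 4c-\lambda=2\,\E\big[(1-F)^2(1-F^2)\mathbf 1\{F<1\}\big].
\]
Define the nonnegative function
\[
\ell(t)=(1-t)^2\big(2(1-t^2)+\lambda/2\big)\mathbf 1\{0\le t<1\}.
\]
Since $1-\mu=\frac12\E(1-F)^2$,
\begin{equation}\label{eq:mean}
\E\Psi(F)=4c-\lambda\mu=(4c-\lambda)+\tfrac\lambda2\E(1-F)^2\ge\E\ell(F).
\end{equation}
For $0\le t<1$, the bounds $\mu\le1$ and $c\le\lambda/2$ give
\[
\Psi(t)\le(1-t^2)(1-3t)+\tfrac\lambda2(1-2t)\le\ell(t),
\]
because $1-3t\le2(1-t)^2$ and $1-2t\le(1-t)^2$. On $[1,\infty)$ the cubic $\Psi$ is convex, tends to infinity, and has $\Psi(1)=c-\lambda\le0$. So there is $t_0\ge1$ such that $\Psi-\ell\le0$ on $[0,t_0]$ and $\Psi-\ell\ge0$ on $(t_0,\infty)$.

The set $\{x:f(x)>t_0\}$ is an initial interval of $[0,\pi/2]$. Let $x_0$ be its right endpoint, with $x_0=0$ if it is empty. As $g$ is nonincreasing, $(g(x)-g(x_0))\,(\Psi-\ell)(f(x))\ge0$ for all $x$. By \eqref{eq:mean},
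\[
\E[g(X)\Psi(F)]\ge\E[g(X)(\Psi-\ell)(F)]\ge g(x_0)\,\E[(\Psi-\ell)(F)]\ge0 .
\]
Combining this with \eqref{eq:step1} and \eqref{eq:step2}, and using $\chi\ge0$ and $r_0\le1$, we get
\[
4a/r\ge4a_0/r_0\ge\lambda+\chi/r_0\ge\lambda+\chi .
\]

\medskip\noindent\textbf{Step 4: $K=1$ and mixtures.}
If $K=1$, then $r=1$ and $a=\chi=\kappa$, and \eqref{eq:key} follows from $\lambda\le2\kappa$. For a mixture kernel, let $r_\sigma,a_\sigma,\chi_\sigma$ be the values conditional on $\sigma=\gamma\|u-v\|$. The marginal law of $S$ does not depend on $\sigma$. So $\lambda$ is constant, and $r,a,\chi$ are the means of the conditional values. Both $r_\sigma$ and $\chi_\sigma$ are nonincreasing in $\sigma$. Chebyshev's association inequality now gives
\[
4a\ge\E[r_\sigma(\lambda+\chi_\sigma)]\ge r(\lambda+\chi).\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:main}: the expansion \eqref{eq:limit}}

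We prove a finer statement, which is also needed for Theorem~\ref{thm:threshold}. Put
\[
\omega_1=\frac ar,\qquad \omega_2=\frac{\E[S^2T^2(S^2-1)]}{1+\chi},\qquad
H=\frac{K^2(1+\chi)}{r^2}\Big(2\omega_1-2\omega_2+\frac{\kappa+\chi}2\Big).
\]

\begin{lemma}\label{lem:expansion}
In the setting of Theorem~\ref{thm:main}, $H=\mathcal O(1)$ and, for $m\ge C_h$,
\[
\Delta_m=K^2\Gamma-\frac Hm+\mathcal O\Big(\frac{K^2}m+\frac1{m^2}\Big).
\]
The implied constants depend only on $h$.
\end{lemma}

\begin{proof}
The debiased variance divides by a mean that may be arbitrarily small, so we need expansions with small relative error. Let $(S_i,T_i)$ be the $m$ copies of $(S,T)$, and put $A=\frac1m\sum_iS_i^2$ and $B=\frac1m\sum_iT_i^2$. Condition on all the triples $(\sigma_i,X_i,Y_i)$. This fixes $A$ and $B$. The signs of the products $z_{u,i}z_{v,i}$ remain independent, with means $s_i\in[0,1]$ by Proposition~\ref{prop:tp} (and $s_i=1$ if $\sigma_i=0$). Therefore
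\[
\E\hat K_{n,Q}=\E\frac{Z_1}{\sqrt{AB}},\qquad
\E\hat K_{n,Q}^2=\frac1m\E\frac{Z_2}{AB}+\Big(1-\frac1m\Big)\E\frac{Z_3}{AB},
\]
where the weights
\[
Z_1=s_1|S_1T_1|,\qquad Z_2=S_1^2T_1^2,\qquad Z_3=s_1s_2|S_1T_1S_2T_2|
\]
are nonnegative and have means $r$, $1+\chi$ and $r^2$. We claim that
\begin{equation}\label{eq:tilt}
\frac{\E[Z(AB)^{-p}]}{\E Z}=1+\frac{-2p\omega+p(p+1)\kappa+p^2\chi}m+\mathcal O(m^{-2})
\end{equation}
for $(Z,p,\omega)=(Z_1,\frac12,\omega_1)$, $(Z_2,1,\omega_2)$ and $(Z_3,1,2\omega_1)$.

Let $\E^*$ denote expectation under the probability with density $Z/\E Z$. Under it, the triples remain independent, and those with $i>2$ keep their law. The numbers $\omega_1,\omega_2$ are means of $S_1^2-1$ under such probabilities, so they are bounded by $h^2$. Together with \eqref{eq:eta}, this gives $H=\mathcal O(1)$.

The variables $\alpha=A-1$ and $\beta=B-1$ are averages of independent bounded terms, all but at most two of which are centered. Hence
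\[
\E^*\alpha=\E^*\beta=\frac\omega m,\qquad
\E^*\alpha^2=\E^*\beta^2=\frac\kappa m+\mathcal O(m^{-2}),\qquad
\E^*\alpha\beta=\frac\chi m+\mathcal O(m^{-2}),
\]
and all monomials in $\alpha,\beta$ of degree three or four have mean $\mathcal O(m^{-2})$. The cubic Taylor polynomial of $(1+\alpha)^{-p}(1+\beta)^{-p}$ is
\[
1-p(\alpha+\beta)+\tfrac{p(p+1)}2(\alpha^2+\beta^2)+p^2\alpha\beta+(\text{terms of degree three}),
\]
so its $\E^*$-mean is the right side of \eqref{eq:tilt}.

To bound the remainder, let $\mathcal E$ be the event that $\sum_{i>2}S_i^2\ge m/2$ and $\sum_{i>2}T_i^2\ge m/2$. It is independent of the first two triples. For $m\ge8$, Hoeffding's inequality gives $P(\mathcal E^c)\le2e^{-m/(8h^4)}$. On $\mathcal E$ we have $A,B\in[\frac12,h^2]$, so the Taylor remainder is $\mathcal O(\alpha^4+\beta^4)$. On $\mathcal E^c$ the Taylor polynomial is bounded. Also $|S_iT_i|\le m\sqrt{AB}$, so $Z(AB)^{-p}$ is at most $ms_1$, $m^2$ and $m^2s_1s_2$ in the three cases. The bound $r\le K$, applied to the sign quantizer, gives $\E s_1\le K$, and $K=\mathcal O(r)$ by \eqref{eq:eta}. Thus $\mathcal E^c$ contributes $\mathcal O(m^2P(\mathcal E^c))=\mathcal O(m^{-2})$ to \eqref{eq:tilt}. This proves the claim.

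In particular, $\E\hat K_{n,Q}\ge r/2$ for $m\ge C_h$, and
\[
(\E\hat K_{n,Q})^2=r^2\Big[1+\frac{-2\omega_1+3\kappa/2+\chi/2}m+\mathcal O(m^{-2})\Big].
\]
Dividing the second moment by this expression gives
\[
\frac{\Var[\hat K_{n,Q}]}{(\E\hat K_{n,Q})^2}
=\frac{1+\chi}{mr^2}\Big[1+\frac{2\omega_1-2\omega_2+(\kappa+\chi)/2}m+\mathcal O(m^{-2})\Big]-\frac{1+\Gamma}m+\mathcal O(m^{-2}).
\]
For $\hat K_Q$ the same ratio is exactly $\frac{1+\chi}{mr^2}-\frac1m$. Subtract, multiply by $mK^2$, and use $K/r=\mathcal O(1)$.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}}

\begin{proof}
The lower bound is \eqref{eq:main}. For the upper bound, take
\[
Q(z)=\sign(z)\big(1+(h-1)\mathbf 1\{|z|>\cos\varepsilon\}\big),\qquad p=P(X<\varepsilon)=2\varepsilon/\pi .
\]
This quantizer has four levels and $\E Q(z)^2=1+p(h^2-1)$, so its crest factor is below $h$. Fix $\sigma>0$ and let $\varepsilon\to0$. We have
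\[
S^2-1=\frac{(h^2-1)(\mathbf 1\{X<\varepsilon\}-p)}{1+p(h^2-1)} .
\]
Hence $\kappa=(h^2-1)^2p(1+o(1))$, and $\chi=\mathcal O(p^2)$ because $N$ is bounded.

Let $\psi(x)=\E\sign\cos(x+\sigma\xi)$, a continuous function, and let $\bar\psi=\E\psi(X)>0$. Uniformly in $x\in[0,\pi/2)$, we have $\E[ST\mid X=x]=q(\cos x)(\psi(x)+\mathcal O(p))$. Therefore $r\to\bar\psi$ and $a=(h^2-1)p\,(h\psi(0)-\bar\psi+o(1))$. It follows that
\[
\lim_{\varepsilon\to0}\frac\Gamma\kappa=\frac{2(h\psi(0)/\bar\psi-1)}{h^2-1}-\frac12 .
\]
Now let $\rho\to1$, so that $\sigma\to0$. By bounded convergence $\psi(0)\to1$ and $\bar\psi\to1$, and the right side tends to $\frac2{h+1}-\frac12=\frac{3-h}{2(1+h)}$. The last assertion follows from \eqref{eq:limit}.
\end{proof}

\subsection{Theorem~\ref{thm:threshold}}

\begin{proof}
We use three facts: $Q=\E[z\mid Q]$, the crest factor is at most $\pi/2$, and $\kappa\ge1/20$. They hold for LM-RFF with $b\ge2$ and for $Q(z)=z$. All constants below are therefore absolute. By Theorem~\ref{thm:main}, $\Delta_m>0$ when $mK^2\ge C_0$. We may take $C_0\ge1$, which exceeds $1/(3\eta^2)$, so it suffices to treat $mK^2\le C_0$.

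The centroid property reads $\E[z\mid q(z)]=\sqrt{\eta/2}\,q(z)$. The coefficient of the odd function $q^3-q$ at $k=1$ is thus $\sqrt\eta\,\E[q^4-q^2]=\sqrt\eta\,\kappa$. Lemma~\ref{lem:fourier} and the Cauchy-Schwarz inequality give
\[
r=\eta K+\mathcal O(K^9),\quad a=\eta\kappa K+\mathcal O(K^9),\quad \chi=\mathcal O(K^4),\quad \E[(S^4-S^2)T^2]=\kappa+\mathcal O(K^4).
\]
So $\omega_1$ and $\omega_2$ both equal $\kappa+\mathcal O(K^4)$. Hence $\Gamma=\frac32\kappa+\mathcal O(K^4)$ and $H=\kappa/(2\eta^2)+\mathcal O(K^4)$. For $mK^2\le C_0$, Lemma~\ref{lem:expansion} becomes
\[
m\Delta_m=\frac{3\kappa}2\Big(mK^2-\frac1{3\eta^2}\Big)+\mathcal O(1/m).
\]
Since $\kappa\ge1/20$, both assertions follow.
\end{proof}

\subsection{Theorem~\ref{thm:minimax}}

\begin{proof}
\textbf{Upper bound.} For LM-RFF, $r(K)=\sum_k\hat q(k)^2K^{k^2}$ is an increasing bijection of $[0,1]$ with $r'\ge\eta_b$ on $[0,1)$. The statistic $\hat K_Q/\eta_b=\frac1m\sum_iS_iT_i$ has mean $r(K)$. By \eqref{eq:rbounds} and the bound $\kappa\le\eta_b^2$ of Lemma~\ref{lem:LM},
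\[
\E(\tilde K-K)^2\le\frac{1+\chi-r^2}{m\eta_b^2}\le\frac{1+\kappa K^4-\eta_b^2K^2}{m\eta_b^2}\le\frac1{m\eta_b^2}.
\]

\noindent\textbf{Lower bound.} We bound the Fisher information of the symbols, a quantity that \citet{LMS16} study for quantized linear projections. The law of the symbols depends on $u,v$ only through $K$, which ranges over $(0,1]$.

Fix a feature index and let $(J,J')$ be its two symbols. Put $p_j=P(J=j)$ and $e_j=\E[z_u\mathbf 1\{J=j\}]$, and define $p'_k,e'_k$ likewise from $J'$ and $z_v$. These numbers do not depend on $K$. Discard symbols of probability zero. The variable $\E[z_u\mid J]$ takes at most $2^b$ values, and its squared error is at least that of rounding $z_u$ to the nearest of them. Therefore
\[
\sum_j\frac{e_j^2}{p_j}=\frac12-\E\big(z_u-\E[z_u\mid J]\big)^2\le\frac12-D_b=\frac{\eta_b}2,
\]
and the same holds for $J'$.

For $0\le K\le1/10$, \eqref{eq:M} gives $M_K\ge1-3K$ and $\partial_KM_K=2\cos x\cos y+\mathcal O(K^3)$, uniformly in $x,y$. Integrating against the two encoders shows that $p_{jk}=P(J=j,J'=k)$ satisfies
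\[
p_{jk}\ge(1-3K)p_jp'_k,\qquad \partial_Kp_{jk}=2e_je'_k+\mathcal O(K^3)\,p_jp'_k .
\]
By the triangle inequality and $\eta_b\ge8/\pi^2$, the Fisher information of the pair is
\[
\sum_{j,k}\frac{(\partial_Kp_{jk})^2}{p_{jk}}\le\frac{(\eta_b+\mathcal O(K^3))^2}{1-3K}\le\eta_b^2(1+C_1K),
\]
with $C_1$ absolute. The informations of the $m$ independent pairs add.

The van Trees inequality \citep{GL95} applies to this smooth family on a finite set, with any absolutely continuous prior density that vanishes at the ends of its interval. It states that the Bayes mean squared error of every estimator is at least $1/(\bar I+I_0)$, where $\bar I$ is the prior mean of the Fisher information and $I_0$ is the Fisher information of the prior. The prior $\frac2\varepsilon\sin^2(\pi K/\varepsilon)$ on $[0,\varepsilon]$ has $I_0=4\pi^2/\varepsilon^2$. Taking $\varepsilon=m^{-1/3}/10$, we conclude that
\[
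\sup_{u,v}\E(\tilde K-K)^2\ge\frac1{m\eta_b^2(1+C_1\varepsilon)+4\pi^2/\varepsilon^2}\ge\frac{1-Cm^{-1/3}}{m\eta_b^2}.\qedhere
\]
\end{proof}

\end{document}
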